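# Rank Reduction within a Polylogarithmic Factor of the Best Uniform Bound for Bounded Semidefinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a linear map on symmetric $n\times n$ matrices whose feasible regions $\{X\succeq0:\mathcal A(X)=b\}$ are bounded. Let $r$ be the smallest number such that every nonempty feasible region contains a matrix of rank at most $r$. We show that this bound can be attained constructively up to a polylogarithmic factor, for every such map. For any strictly feasible $b$, a randomized scheme that solves convex subproblems exactly finds a solution of rank $O(r\log^{11}n)$. For rational feasible data that include a positive definite constraint matrix, it reaches residual $\epsilon$ with the same rank bound, in time polynomial in the input length and $\log(1/\epsilon)$.

The analysis shows that $r$ agrees, up to polylogarithmic factors, with a squared Gaussian width and with a worst-case effective rank. As a consequence, if the cone of feasible right-hand sides has a semidefinite lift with $N$ blocks of order $k$, then $r=O(k\log^2(2N)\log^2n)$.

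**Keywords:** Rank minimization, penalty methods, hidden convexity, Gaussian width

**AMS Classification:** 90C22, 90C26, 68W20

## 1 Introduction to the Rank Reduction Problem

Low rank solutions of semidefinite systems are needed in distance geometry, in quadratic optimization and in the computation of sums of squares. The underlying problem is

$$\text{minimize }\ \operatorname{rank}(X)\quad\text{subject to }\ \mathcal A(X)=b,\ \ X\succeq0, \tag{1}$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and the matrices $X$ and $A_i$ lie in the space $\mathbb S^n$ of symmetric $n\times n$ matrices.

Shen and Mitchell [21] start from the complementarity formulation of (1) due to Ding et al. [7], and study the penalty problem

$$\text{minimize }\ n-\langle I,U\rangle+\rho\langle X,U\rangle\quad\text{subject to }\ \mathcal A(X)=b,\ \ X\succeq0,\ \ 0\preceq U\preceq I. \tag{2}$$

Their motivation is that the nuclear norm has guarantees only for special constraints. Their theory concerns stationarity, and does not bound the rank that is found. We ask what rank an efficient method can guarantee for general constraints.

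Problem (1) is NP-hard even for matrix completion [8]. We compare instead with the **uniform rank** of the constraint map,

$$r=r(\mathcal A)=\max_{b\text{ feasible}}\ \min\{\operatorname{rank}(X):\mathcal A(X)=b,\ X\succeq0\}.$$

This is the best rank bound that holds for all right-hand sides. Equivalently, it is the smallest positive number of columns for which the quadratic map $Y\mapsto\mathcal A(YY^T)$ has a convex image.

Much of the theory of low rank solutions consists of estimates of $r$. Barvinok [3] and Pataki [18] proved constructively that $r(r+1)/2\le m$. For distance constraints on a graph, $r$ is the realizability dimension of Belk and Connelly [4]. For matrix completion it is the Gram dimension of Laurent and Varvitsiotis [14], which is at most the treewidth plus one. For sums of squares it is the Pythagoras number [5].

Algorithms that improve on the Barvinok–Pataki bound use the particular reason that $r$ is small. Examples are the treatment of 3-realizable graphs by So and Ye [22], and the path-tracking method of Chandrasekaran et al. [6] for problems whose Lagrangian maximizers vary continuously. Gaussian sampling gives logarithmic rank for arbitrary positive semidefinite $A_i$ [23], but it satisfies the equations only up to a relative error $\epsilon$, and the rank grows like $\epsilon^{-2}$. The residual iteration of Mirrokni et al. [16] has a logarithmic dependence on $1/\epsilon$, with a factor that depends on the distance to the boundary. We know of no earlier general method that guarantees rank $o(\sqrt m)$ from the hypothesis $r=1$ alone.

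We show in Theorems 3 and 4 that, **when the feasible regions are bounded, a single randomized method finds rank $O(r\log^{11}n)$ for every constraint map.** The method is not given $r$. The rank does not depend on the accuracy or on the conditioning of the data. Theorem 3 assumes strict feasibility and exact subproblem solutions. Theorem 4 is a polynomial-time version with an arbitrarily small residual, for rational data that include a positive definite constraint matrix. The guarantee is of the same type as Bansal's for discrepancy [2], where the benchmark is the hereditary discrepancy.

There are two difficulties. First, the hypothesis says only that low rank solutions exist, and we must deduce that *random* vectors are useful for building one. Second, a small value of $\langle X,U\rangle$ must be turned into exact complementarity, with no error bound assumed.

We assume throughout that $n\ge2$ and that

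$$L:=\operatorname{span}\{A_1,\dots,A_m\}\ \text{ contains a positive definite matrix.} \tag{B}$$

This is equivalent to boundedness of the nonempty feasible regions. We write $L_+=L\cap\mathbb S^n_+$, and $X\equiv X'$ if $\mathcal A(X)=\mathcal A(X')$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. Projections are orthogonal. The letter $C$ denotes absolute constants.

Section 2 describes one step of the method and the width that governs its progress. Section 3 bounds this width in terms of $r$, which resolves the first difficulty. Section 4 resolves the second. The algorithm is given in Section 5, and applications are given in Section 6.

## 2 A Random Step for the Penalty Formulation

### 2.1 Effective Rank and Width

Let $F(c)=\{X\succeq0:\mathcal A(X)=c\}$ and $K=\mathcal A(\mathbb S^n_+)$. The cone $K$ is closed by (B). We call $c$ *strictly feasible* if $F(c)$ contains a positive definite matrix. The *analytic center* of $F(c)$ is then the maximizer $Z$ of $\log\det$ on $F(c)$. Its optimality condition is $Z^{-1}\in L$.

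**Definition 1.** The *uniform effective rank* $\theta$ is the smallest number with the following property. For every positive definite $H\in L$ and every $c\in K$, some $X\in F(c)$ satisfies
$$\langle H,X\rangle\le\theta\,\|H^{1/2}XH^{1/2}\|_2 .$$

**Definition 2.** For $Z\succ0$ let
$$\gamma_Z(g)=\max\{g^T\Omega g:\ \Omega\in L_+,\ \langle\Omega,Z\rangle\le1\}.$$
The *width* $w$ is the supremum of $\mathbb E\,\gamma_Z(g)$, with $g\sim N(0,Z)$, over all $Z\succ0$ such that $Z^{-1}\in L$.

Clearly $1\le\theta\le r\le n$. The function $\sqrt{\gamma_Z}$ is a norm, and

$$g^TZ^{-1}g/n\le\gamma_Z(g)\le g^TZ^{-1}g. \tag{3}$$

A congruence of the variable $X$ does not change $K$, $r$, $\theta$ or $w$. We may therefore take any chosen positive definite element of $L$ to be $I$. When $I\in L$, all matrices in $F(c)$ have the same trace, which we denote by $\tau(c)$.

### 2.2 Decrease of the Penalty Term

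Since $K$ is closed, $\mathcal A(X)\in K$ holds exactly when $\langle\Omega,X\rangle\ge0$ for all $\Omega\in L_+$. Hence, for a positive definite $Z\in F(c)$ and $g\ne0$,

$$1/\gamma_Z(g)=\max\{\alpha:\ \mathcal A(X+\alpha gg^T)=c,\ X\succeq0\}. \tag{4}$$

Thus $\gamma_Z(g)$ is computed by one semidefinite program.

**Proposition 1.** *Let $I\in L$, and let $c$ be strictly feasible with analytic center $Z$. Draw $g\sim N(0,Z)$, and set $y=g/\sqrt{2\gamma_Z(g)}$ and $c'=c-\mathcal A(yy^T)$. Then $c'$ is strictly feasible and*
$$\mathbb E\,\tau(c')\le\Big(1-\frac1{\pi w}\Big)\tau(c).$$
*Furthermore, $\theta\le\pi w/2$.*

*Proof.* If $X$ is optimal in (4), then $(Z+X)/2\in F(c')$, so $c'$ is strictly feasible.

Let $\lambda_i$ be the eigenvalues of $Z$. Then $\|g\|^2=\sum\lambda_i\zeta_i^2$ with standard normal $\zeta_i$, and $\|g\|\ge\sum\lambda_i|\zeta_i|/\sqrt{\tau(c)}$. By the Cauchy–Schwarz inequality,
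$$\mathbb E\frac{\|g\|^2}{\gamma_Z(g)}\ge\frac{(\mathbb E\|g\|)^2}{\mathbb E\gamma_Z(g)}\ge\frac{2\tau(c)}{\pi w}.$$
This gives the first inequality.

It also shows that, for some $g$, the matrix $X+gg^T/\gamma_Z(g)\in F(c)$ has spectral norm at least $2\tau(c)/(\pi w)$. Compactness extends this to all $c\in K$, and congruence extends it to all $H$ in Definition 1. ∎

Suppose that $t$ such steps from $b$ produce $y_1,\dots,y_t$ and a remainder $c$. Let $X=\sum y_iy_i^T+Z$ with $Z\in F(c)$, and let $U$ project onto $\{y_1,\dots,y_t\}^\perp$. Then $(X,U)$ is feasible in (2), and

$$n-\langle I,U\rangle\le t,\qquad \mathbb E\langle X,U\rangle\le e^{-t/(\pi w)}\,\tau(b).$$

The penalty term therefore decays geometrically in the rank that has been spent. It remains to bound the rate.

## 3 The Width of a Map with Small Uniform Rank

We show that $w\le Cr\log^9n$. A sum of $j$ elements of $L_+$ of unit trace has at most $j/u^2$ eigenvalues above $u^2$, and it dominates each of its partial sums. The uniform rank lets us locate the large eigenvalues of a partial sum with about $r$ numbers for each large direction of the whole sum. Repeated halving then describes every summand with little information. A matrix with a short description cannot be strongly correlated with a Gaussian vector.

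In this section $I\in L$, and $J=2^h$ is the smallest power of two with $J\ge n$. In Sections 3.1 and 3.2 all random variables are defined on one finite probability space. A *message* is any such variable, and $\operatorname{Ent}$ denotes Shannon entropy in nats.

### 3.1 Refining a Subspace

The next proof conditions repeatedly on partial information, in the spirit of correlation rounding [19].

**Lemma 1.** *Let $1\le j\le J$, $\,1/J\le u\le1$ and $0\le s\le4hu$. Let $S$ be a random element of $L_+$ with $\operatorname{tr}S\le j$. Let $Q$ be a projection determined by a message $M$, and suppose that $\|QSQ\|_2\le s^2$ always. Then there is a message $M'$, which determines $M$ and a projection $Q'$, such that*

$$\mathbb E\operatorname{corank}Q'\le j/u^2,\qquad \Pr\big(\|Q'SQ'\|_2>(s+4u)^2\big)\le J^{-2},$$
$$\operatorname{Ent}(M'\mid M)\le Crh^4\,\mathbb E\operatorname{corank}Q .$$

*Proof.* Put
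$$t=s+3u,\qquad f(x)=x\,(x-t^2)_+,\qquad \psi_*=(tu/J)^2,\qquad \xi=u^2/(2J\sqrt j).$$
The function $f$ is convex on $[0,\infty)$. We construct messages $M_i$ and projections $Q_i$ determined by them, starting from $M_0=M$ and $Q_0=I$. Let $\psi_i=\mathbb E\operatorname{tr}f(Q_iSQ_i)$. We stop at the first $i$ with $\psi_i\le\psi_*$, and take $M'=M_i$ and $Q'=Q_i$.

*The next message.* Suppose that $\psi:=\psi_i>\psi_*$. Put $B=Q_iSQ_i$ and $X=(B-t^2I)_+$. Then
$$X=Q_iXQ_i,\qquad f(B)=t^2X+X^2,\qquad \langle S,X\rangle=\operatorname{tr}f(B).$$
By the definition of $r$, we can choose $Y\in\mathbb R^{n\times r}$, as a function of $X$, with $YY^T\equiv X$. Since $I\in L$,

$$\|Y\|^2=\operatorname{tr}X\le j,\qquad \mathbb E\|Y\|^2\le\psi/t^2. \tag{5}$$

Given $M$, the matrix $(I-Q)Y$ lies in a ball of radius $\sqrt j$ in a space of dimension $rd$, where $d=\operatorname{corank}Q$. This ball has a $\xi$-net with at most $(1+2\sqrt j/\xi)^{rd}\le(5J^4)^{rd}$ points. Form $M_{i+1}$ by appending a nearest net point to $M_i$. A bar will denote conditional expectation given $M_{i+1}$. Then $\|(I-Q)(Y-\bar Y)\|\le2\xi$.

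*The conditional means are correlated.* For a random $n\times r$ matrix $W$, define the seminorm $|W|_S=(\mathbb E\operatorname{tr}W^TSW)^{1/2}$. Since $S\in L$, we have $|Y|_S=\sqrt\psi$. By (5) and the hypothesis on $Q$,
$$|Q(Y-\bar Y)|_S\le s\,(\mathbb E\|Y-\bar Y\|^2)^{1/2}\le\frac st\sqrt\psi .$$
Also
$$|(I-Q)(Y-\bar Y)|_S\le2\xi\sqrt j=\frac ut\sqrt{\psi_*}\le\frac ut\sqrt\psi .$$
The triangle inequality gives $|\bar Y|_S\ge(2u/t)\sqrt\psi$.

Now $\bar S\in L_+$, and $\bar Y\bar Y^T\preceq\overline{YY^T}$. Therefore

$$\frac{4u^2}{t^2}\psi\le\mathbb E\langle\bar S,\bar Y\bar Y^T\rangle\le\mathbb E\langle\bar S,YY^T\rangle=\mathbb E\langle\bar S,X\rangle=\mathbb E\langle\bar B,\bar X\rangle. \tag{6}$$

*The next projection.* Let $P$ be the spectral projection of $\bar B$ for its eigenvalues above $u^2$. Then $P\preceq Q_i$, and we set $Q_{i+1}=Q_i-P$. We have $\bar B\preceq u^2I+P\bar BP$ and $\bar B\preceq t^2I+\bar X$. Hence
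$$\langle\bar B,\bar X\rangle\le u^2\operatorname{tr}\bar X+t^2\langle P,\bar X\rangle+\|P\bar XP\|^2 .$$
Jensen's inequality gives $\mathbb E\|P\bar XP\|^2\le\mathbb E\langle P,X^2\rangle$. Combining this with (5) and (6), we obtain
$$\mathbb E\langle P,f(B)\rangle\ge3u^2\psi/t^2 .$$

Sum the inequality $f(v^TBv)\le v^Tf(B)v$ over an orthonormal eigenbasis of the compression of $B$ to the range of $Q_{i+1}$. The result is
$$\operatorname{tr}f(Q_{i+1}SQ_{i+1})\le\operatorname{tr}f(B)-\langle P,f(B)\rangle .$$
Thus $\psi_{i+1}\le(1-3u^2/t^2)\psi_i$.

*The three bounds.* We have $\psi_0\le J^2$, $\psi_*\ge J^{-6}$ and $t/u\le7h$. So there are at most $Ch^3$ rounds. Each adds at most $r\log(5J^4)\,\mathbb Ed$ to the entropy, which proves the entropy bound.

In each round, $u^2\,\mathbb E\operatorname{rank}P\le\mathbb E\langle P,\bar B\rangle=\mathbb E\langle P,S\rangle$. The projections $P$ of the different rounds sum to $I-Q'$. Hence $u^2\,\mathbb E\operatorname{corank}Q'\le j$.

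Finally, if $\|Q'SQ'\|_2>(t+u)^2$, then $\operatorname{tr}f(Q'SQ')\ge t^2u^2$. By Markov's inequality this has probability at most $\psi_*/(tu)^2=J^{-2}$. ∎

### 3.2 Sums Along a Binary Tree

The loss in Lemma 1 is additive, from $s$ to $s+4u$. This allows us to use the lemma $h$ times in succession.

**Proposition 2.** *Let $\Omega_1,\dots,\Omega_J$ be random elements of $L_+$ of trace at most one, and let $1/J\le u\le1$. There is a message $M$, which determines projections $Q_1,\dots,Q_J$, such that $\operatorname{Ent}(M)\le Crh^5J/u^2$ and, for each $i$,*
$$\mathbb E\operatorname{corank}Q_i\le u^{-2},\qquad \Pr\big(\|Q_i\Omega_iQ_i\|_2>(4hu)^2\big)\le h/J^2 .$$

*Proof.* Place the matrices at the leaves of a complete binary tree. For a node $v$ of depth $\ell$, let $S_v$ be the sum of the $j=J/2^\ell$ matrices below it. Working downwards, we extend the message so that it determines a projection $Q_v$ with two properties:

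- $\mathbb E\operatorname{corank}Q_v\le j/u^2$;
- the event $\mathcal G_v=\{\|Q_vS_vQ_v\|_2\le(4\ell u)^2\}$ fails with probability at most $\ell/J^2$.

At the root take the empty message and $Q_v=0$. Its corank is $n\le J/u^2$.

Let $v$ have parent $v'$. Since $S_v\preceq S_{v'}$, Lemma 1 applies with $S=S_v\mathbf 1_{\mathcal G_{v'}}$, $Q=Q_{v'}$ and $s=4(\ell-1)u$. It supplies $Q_v$ with both properties, and adds at most $Crh^4\cdot2j/u^2$ to the entropy. The numbers $j$ sum to $J$ at each of the $h$ depths. ∎

### 3.3 The Width Bound

The following inequality is a standard bound on selection bias by information; compare Russo and Zou [20].

**Lemma 2.** *Let $g_1,\dots,g_J$ be independent standard Gaussian vectors. Let $M$ be a function of them that takes finitely many values and determines projections $\Pi_1,\dots,\Pi_J$. Then*
$$\mathbb E\sum_i\|\Pi_ig_i\|^2\le4\operatorname{Ent}(M)+2\,\mathbb E\sum_i\operatorname{rank}\Pi_i .$$

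*Proof.* For a fixed value $\mu$ of $M$, with probability $p(\mu)$, put
$$\chi_\mu=\sum_i\Big(\tfrac14\|\Pi_i(\mu)g_i\|^2-\tfrac{\log2}{2}\operatorname{rank}\Pi_i(\mu)\Big).$$
Then $\mathbb Ee^{\chi_\mu}=1$. So $\mathbb E[p(M)e^{\chi_M}]\le\sum_\mu p(\mu)\,\mathbb Ee^{\chi_\mu}=1$. Jensen's inequality gives $\mathbb E\chi_M\le\operatorname{Ent}(M)$. ∎

**Theorem 1.** *Under (B), $\ w\le Cr\log^9n$.*

*Proof.* By congruence, it suffices to bound $\mathbb E\gamma_I(g)$ when $I\in L$. By monotone convergence, we may restrict the maximum defining $\gamma_I$ to a finite set. Let $g_1,\dots,g_J$ be independent standard Gaussian vectors, and let $\Omega_i$ be a maximizer for $g_i$ in this set.

For $a=1,\dots,h$, apply Proposition 2 with $u=2^{-a}$ on the finite probability space generated by the $\Omega_i$. This gives messages $M_a$ and projections $Q_{a,i}$. Let $\Pi_{a,i}$ project onto $\ker Q_{1,i}+\dots+\ker Q_{a,i}$, and let $\Pi_{0,i}=0$.

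The expected rank of $\Pi_{a,i}$ is at most $2\cdot4^a$. This projection is determined by $(M_1,\dots,M_a)$, whose entropy is at most $Crh^5J4^a$. By Lemma 2,

$$\frac1J\sum_i4^{-a}\,\mathbb E\|\Pi_{a,i}g_i\|^2\le Crh^5. \tag{7}$$

Fix $i$ and drop it from the notation. Outside an event of probability at most $h^2/J^2$,
$$\|\Omega^{1/2}x\|\le4h2^{-a}\|x\|\quad\text{for all }x\in\ker\Pi_a\text{ and }0\le a\le h.$$
Write $g=\sum_{a=1}^h(\Pi_a-\Pi_{a-1})g+(I-\Pi_h)g$. The triangle and Cauchy–Schwarz inequalities give
$$g^T\Omega g\le64h^2(h+1)\Big(\sum_{a=1}^h4^{-a}\|\Pi_ag\|^2+J^{-2}\|g\|^2\Big).$$
On the exceptional event we use $g^T\Omega g\le\|g\|^2$. That event contributes at most $(\mathbb E\|g\|^4)^{1/2}h/J\le2h$ to the expectation. Averaging over $i$ and using (7), we obtain $\mathbb E\,g^T\Omega g\le Crh^9$. ∎

Some logarithmic loss is necessary. If $L$ consists of the diagonal matrices, then $r=1$ and $w=\mathbb E\max_ig_i^2\sim2\log n$.

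## 4 Exact Complementarity from a Small Penalty Term

We set aside a few random columns at which the derivative of $Y\mapsto\mathcal A(YY^T)$ is surjective, with a quantitative bound. A small remainder can then be absorbed by moving these columns. Until Theorem 2, we assume $I\in L$ and put
$$\eta=1/(300n^2),\qquad k_0=\lceil\theta\log(1/\eta)\rceil .$$

### 4.1 A Dimension Count

**Lemma 3.** *For $X\succeq0$ and $0<\delta<1$, there are $Y$ with $\lceil\theta\log(1/\delta)\rceil$ columns and $Z\succeq0$ such that $X\equiv YY^T+Z$ and $\operatorname{tr}Z\le\delta\operatorname{tr}X$.*

*Proof.* Replace the current matrix by an equivalent one from Definition 1, with $H=I$, and remove a leading term of its spectral decomposition. This multiplies the trace by at most $1-1/\theta$. Repeat. ∎

**Lemma 4.** *Let $P$ be a projection of rank $d$. Let $\mathcal N\subseteq L$ be a subspace on which $\|(I-P)\Omega\|\le\eta\|\Omega\|$. Then $\dim\mathcal N\le2dk_0$.*

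*Proof.* Let $\Pi$ project $\mathbb S^n$ onto $\mathcal N$. On $\mathcal N$ we have $\|\Omega-P\Omega P\|\le2\eta\|\Omega\|$. By duality, $\|\Pi(X-PXP)\|\le2\eta\|X\|$ for all $X\in\mathbb S^n$.

Let $\Xi$ lie in the unit ball of $\mathcal N$. Then $I+\Xi\succeq0$, and its trace is at most $2n$. Lemma 3 gives $I+\Xi\equiv YY^T+Z$, where $Y$ has $k_0$ columns, $\|Y\|^2\le2n$ and $\|Z\|\le2n\eta$.

The matrix $PY$ lies in a ball of radius $\sqrt{2n}$ and dimension $dk_0$. Take a net in this ball with mesh $\eta\sqrt{2n}$ and at most $(3/\eta)^{dk_0}=(30n)^{2dk_0}$ points. For the net point $W$ nearest to $PY$,
$$\|\Xi-\Pi(WW^T-I)\|\le2n\eta+4n\eta+4n\eta=\frac1{30n}.$$
Thus $(30n)^{2dk_0}$ balls of radius $1/(30n)$ cover the unit ball of $\mathcal N$. A comparison of volumes finishes the proof. ∎

### 4.2 Conditioning of Random Columns

In a linear space of real matrices, every element maps the kernel of an element of maximum rank into the image of that element [10]. The next proof uses a quantitative form of this observation.

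**Lemma 5.** *Let $\mathcal N\subseteq L$ be a subspace of dimension $\nu$, let $k=8k_0$, and let $G\in\mathbb R^{n\times2k}$ be standard Gaussian. Let $\mathcal N'$ be spanned by the right singular vectors of the map $\Omega\mapsto\Omega G$ on $\mathcal N$ whose singular values, including zero, are at most $\eta^2$. Then $\dim\mathcal N'\le\nu/2$ with probability at least $1-\eta$.*

*Proof.* Write $G=(G',G'')$, and let $\Gamma=G'+\mathrm iG''\in\mathbb C^{n\times k}$. On the complexification of $\mathcal N$ define $\Phi\Omega=\Omega\Gamma$. Then $\Phi=\sum_a\Gamma_a\Phi_a$, where $\Phi_a\Omega=\Omega e_pe_l^T$ for $a=(p,l)$. Put
$$\varepsilon=\eta^4,\qquad R=(\varepsilon I+\Phi^*\Phi)^{-1},\qquad R'=I-\Phi R\Phi^* .$$
We have $0\preceq R'\preceq I$ and $\operatorname{tr}(I-R')\le\nu$.

Differentiation gives
$$\frac{\partial}{\partial\bar\Gamma_a}\operatorname{tr}(R\Phi^*\Phi_a)=\operatorname{tr}(R\Phi_a^*R'\Phi_a).$$
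Gaussian integration by parts reads $\mathbb E[\Gamma_a\varphi]=2\,\mathbb E[\partial\varphi/\partial\bar\Gamma_a]$. Hence the nonnegative variable $\Delta=\sum_a\operatorname{tr}(R\Phi_a^*R'\Phi_a)$ satisfies

$$\mathbb E\Delta=\tfrac12\,\mathbb E\operatorname{tr}(R\Phi^*\Phi)\le\nu/2. \tag{8}$$

View $R'$ as a $k\times k$ array of $n\times n$ blocks, and let $T$ be the real part of the sum of its diagonal blocks. Then $0\preceq T\preceq kI$ and $\operatorname{tr}(kI-T)\le\nu$. So the spectral projection $P$ of $T$ for eigenvalues below $k/2$ has rank at most $2\nu/k$. For $\Omega\in\mathcal N$,
$$\sum_a\langle\Phi_a\Omega,R'\Phi_a\Omega\rangle=\operatorname{tr}(\Omega T\Omega)\ge\tfrac k2\|(I-P)\Omega\|^2 .$$

In a real orthonormal basis of $\mathcal N$, the Gram matrix of $\Omega\mapsto\Omega G$ is $\operatorname{Re}(\Phi^*\Phi)$. Since $\Phi^*\Phi\preceq2\operatorname{Re}(\Phi^*\Phi)$, the matrix $R$ dominates $1/(3\varepsilon)$ times the projection onto $\mathcal N'$. Every $\Omega\in\mathcal N'$ of norm one therefore satisfies
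$$\tfrac k2\|(I-P)\Omega\|^2\le3\varepsilon\Delta .$$

By (8), the probability that $3\varepsilon\Delta>k\eta^2/2$ is at most $3\eta^2\nu/k\le\eta$. Outside this event, Lemma 4 gives $\dim\mathcal N'\le4\nu k_0/k=\nu/2$. ∎

**Proposition 3.** *There is an absolute constant $C_1$ for which the following holds with $\sigma=\exp(-C_1\log^2n)$. For some $p\le C\theta\log^2n$, a standard Gaussian $G\in\mathbb R^{n\times p}$ gives, with probability at least $0.9$, a matrix $Y_0=G/(2\|G\|)$ with*

$$\|\Omega Y_0\|\ge\sigma\|\Omega\|\quad\text{for all }\Omega\in L. \tag{9}$$

*Proof.* Let $q=\lceil2\log_2n\rceil+1$ and $p=16k_0q$. Split $G$ into $q$ blocks of equal size. Apply Lemma 5 to the blocks in turn, starting from $\mathcal N_0=L$ and setting $\mathcal N_{i+1}=\mathcal N_i'$. With probability at least $1-q\eta-1/20\ge0.9$, we have $\mathcal N_q=\{0\}$ and $\|G\|^2\le20np$.

Put $\kappa=1+(1+\|G\|)/\eta^2$. We show by downward induction that $\|\Omega\|\le\kappa^{q-i}\|\Omega G\|$ on $\mathcal N_i$. The case $i=q$ is trivial.

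Write $\Omega\in\mathcal N_i$ as $\Omega'+\Omega''$, with $\Omega''\in\mathcal N_{i+1}$ and $\Omega'\perp\mathcal N_{i+1}$. The definition of $\mathcal N_{i+1}$ gives $\|\Omega'\|\le\|\Omega G\|/\eta^2$. Hence $\|\Omega''G\|\le(1+\|G\|/\eta^2)\|\Omega G\|$. Applying the induction hypothesis to $\Omega''$ completes the step.

Since $\theta\le n$, both $\kappa$ and $\|G\|$ are at most $n^C$. This proves (9). ∎

### 4.3 Absorbing the Remainder

Let $\Pi_L$ project $\mathbb S^n$ onto $L$, and define $D(E)=\Pi_L(Y_0E^T+EY_0^T)$. Write $D^\dagger$ for its pseudoinverse.

**Lemma 6.** *Suppose that (9) holds, and that $Z\in\mathbb S^n$ has $\|Z\|\le\sigma^2/2$. Then the iteration*

$$E\leftarrow D^\dagger\,\Pi_L(Z-EE^T), \tag{10}$$

*started at zero, converges linearly with ratio at most $1/2$. Its limit satisfies $(Y_0+E)(Y_0+E)^T\equiv Y_0Y_0^T+Z$.*

*Proof.* The adjoint of $D$ is $\Omega\mapsto2\Omega Y_0$. So $D$ maps onto $L$, and $D^\dagger$ has operator norm at most $1/(2\sigma)$. The map (10) therefore sends the ball $\|E\|\le\sigma/2$ into itself, with Lipschitz constant at most $1/2$. Its fixed point satisfies $D(E)+\Pi_L(EE^T)=\Pi_L(Z)$. ∎

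**Theorem 2.** *Under (B), $\ \theta\le r\le C\theta\log^2n$.*

*Proof.* Let $b$ be strictly feasible. After a congruence its analytic center is $I$, so $I\in F(b)\cap L$. Choose $Y_0$ by Proposition 3. Then $I-Y_0Y_0^T\succ0$.

Apply Lemma 3 to this matrix with $\delta=\sigma^2/(2n)$, and absorb the remainder by Lemma 6. The result is a matrix in $F(b)$ of rank at most $C\theta\log^2n$. Compactness extends the bound to all $b\in K$. ∎

Together with Proposition 1 and Theorem 1, this shows that $r$, $\theta$ and $w$ agree up to polylogarithmic factors.

## 5 A Randomized Deflation Scheme

### 5.1 The Procedure

The method is given in Procedure 1. It uses none of the numbers $r$, $\theta$ and $w$.

> **Procedure 1: Randomized deflation**
>
> **Input:** A map $\mathcal A$ satisfying (B), and a strictly feasible $b$.
>
> **Output:** A matrix $Y$ with $\mathcal A(YY^T)=b$.
>
> 1. Apply a congruence that makes the analytic center of $F(b)$ equal to $I$.
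> 2. Append standard Gaussian columns to $G$ until $Y_0=G/(2\|G\|)$ satisfies (9). Set $c=b-\mathcal A(Y_0Y_0^T)$.
> 3. While $\tau(c)>\sigma^2/2$:
>    - compute the analytic center $Z$ of $F(c)$, and draw $g\sim N(0,Z)$;
>    - find the optimal value $\alpha$ of (4);
>    - store $y=\sqrt{\alpha/2}\,g$, and replace $c$ by $c-\mathcal A(yy^T)$.
> 4. Take $Z\in F(c)$, and let $E$ be the limit of (10).
> 5. Return $Y_0+E$ together with the stored columns, in the original coordinates.

**Theorem 3.** *Assume (B), let $b$ be strictly feasible, and let all steps be carried out exactly. With probability at least $0.8$, Procedure 1 returns a matrix $Y$ with $\mathcal A(YY^T)=b$ whose number of columns is*
$$O(w\log^2n)=O(r\log^{11}n).$$

*Proof.* By Propositions 1 and 3, Step 2 uses at most $Cw\log^2n$ columns with probability at least $0.9$.

Step 3 starts from a strictly feasible $c$ with $\tau(c)\le n$. By Proposition 1 and Markov's inequality, it ends within $\lceil\pi w\log(20n/\sigma^2)\rceil$ iterations with probability at least $0.9$.

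The output is feasible by Lemma 6. Theorem 1 gives the bound in terms of $r$. ∎

Let $X=YY^T$, and let $U$ project onto $\ker X$. This pair is exactly complementary, so its value in (2) is $O(r\log^{11}n)$ for every $\rho$.

### 5.2 Finite Precision

**Theorem 4.** *Let $A_1,\dots,A_m$ and $b\in K$ be rational, with $A_1\succ0$, and let $0<\epsilon<1$. There is a randomized algorithm whose running time is polynomial in the input length and $\log(1/\epsilon)$, with the following guarantee. With probability at least $1/2$, it returns a rational $Y$ that satisfies $\|\mathcal A(YY^T)-b\|\le\epsilon$ and has $O(w\log^2n)=O(r\log^{11}n)$ columns.*

*Proof.* Call a positive number *moderate* if the absolute value of its logarithm is bounded by a polynomial in the input length and $\log(1/\epsilon)$. We use the ellipsoid method [13]. Given polynomial-time separation and evaluation, it minimizes a convex function with a moderate Lipschitz bound, over a body with moderate inner and outer radii, to any moderate accuracy in polynomial time.

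*Initialization.* The first constraint gives a moderate bound on $\operatorname{tr}X$. Minimize $\|\mathcal A(X)-b\|$ approximately over the positive semidefinite matrices that obey this bound, and add a small multiple of $I$. This gives a rational $X_0\succ0$ with moderate eigenvalues and $\|\mathcal A(X_0)-b\|\le\epsilon/2$.

Run Procedure 1 with right-hand side $\mathcal A(X_0)$. If it ever holds $n$ columns, stop and return an approximate factor of $X_0$. This cannot increase the number of columns returned.

*Conditioning.* Store the columns in the original coordinates, rounded to a fixed polynomial number of bits. Always compute $c$ exactly from the rounded columns, so that rounding errors do not accumulate. Before rounding we have $Y_0Y_0^T\preceq I/4$ in the coordinates of Step 1, so the first region in Step 3 contains a matrix with moderate eigenvalues.

The analytic center $Z$ of $F(c)$ satisfies $\langle Z^{-1},X\rangle=n$, and hence $Z\succeq X/n$, for all $X\in F(c)$. If the rounded column satisfies $\gamma_Z(y)\le3/4$, then the next region contains a matrix that dominates $Z/4$. The smallest eigenvalue of the center therefore falls by a factor of at most $(4n)^n$ in the whole run.

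All subproblems thus have moderate radii in their affine hulls. For the center we may impose a moderate lower bound on the eigenvalues, under which $\log\det$ is Lipschitz and strongly concave with moderate constants. So $Z$ and $\alpha$ can be computed to any moderate accuracy.

*Progress.* Outside an event of total probability $0.01$, all Gaussian vectors drawn have moderate length and can be simulated to the required accuracy. By (3), we can then round $y$ so that $\gamma_Z(y)\le3/4$ and the decrease of $\tau$ is at least half its exact value. Proposition 1 holds with $2\pi w$ in place of $\pi w$.

The tests in Steps 2 and 3 have moderate thresholds. They can be made with a constant factor of slack, which changes only the constants in Theorem 3. Finally, (10) is a contraction, so polynomially many rounded iterations bring the residual below $\epsilon/2$. ∎

## 6 Example Problems

### 6.1 Distance Geometry, Completion and Sums of Squares

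Consider prescribed distances on the edges of a connected graph with vertices $0,\dots,n$, and place vertex $0$ at the origin. The constraint matrices are $(e_i-e_j)(e_i-e_j)^T$, with $e_0=0$. Their sum is positive definite and may be added as a redundant constraint. Suppose that the graph is $d$-realizable in the sense of [4], so that $r\le d$. Theorem 4 then realizes any feasible rational squared distances in dimension $O(d\log^{11}n)$, to accuracy $\epsilon$, in randomized polynomial time.

The same conclusion holds for positive semidefinite completion with a specified diagonal, with the Gram dimension in place of $d$. It also holds for sums of squares from an $n$-dimensional space of polynomials, with the Pythagoras number in place of $d$. In that case, integration over a cube supplies the positive definite constraint.

The nuclear norm has no such guarantee. The constraints $X_{ii}=b_i$ have $r=1$. When all $b_i=1$, the feasible region has an extreme point $X^*$ of rank $k$ whenever $k(k+1)/2\le n$ [12]. Let $U^*$ project onto $\ker X^*$. Then $X^*$ is the unique minimizer of $\langle I+U^*,X\rangle$.

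After a congruence by $(I+U^*)^{1/2}$, nuclear norm minimization therefore returns rank about $\sqrt{2n}$, although $r$ is still one. For large $\rho$ this point also gives a local minimizer of (2), because minimizing over $U$ leaves the objective $\sum_i\min\{1,\rho\lambda_i(X)\}$.

### 6.2 Cones with Small Semidefinite Lifts

The width also yields new existence results. Bounded treewidth is one reason for $K$ to be described by small semidefinite blocks. We show that any such description with a moderate number of blocks forces low rank. The proof uses the factorization of lifts from [11]. Its truncation and hypercontractivity argument is adapted from the lower bounds of Fawzi [9] and of Song and Parrilo [24] for approximating $\mathbb S^n_+$.

**Theorem 5.** *Assume (B). Suppose that $K$ is a linear image of the intersection of $(\mathbb S^k_+)^N$ with a linear subspace. Then*
$$w\le Ck\log^2(2N),\qquad r\le Ck\log^2(2N)\log^2n .$$

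*Proof.* By congruence, it suffices to bound $\mathbb E\gamma_I(g)$. Passing to a face of the product cone, we may assume that the subspace meets its interior and that the blocks have order at most $k$.

Let $(W_i(g))_{i\le N}$ be the preimage of $\mathcal A(gg^T)$ of least norm in the lift. By conic duality, each $\Omega\in L_+$ has multipliers $B_i\succeq0$ such that
$$g^T\Omega g=\sum_i\langle B_i,W_i(g)\rangle\quad\text{for all }g.$$

Choose an event $\mathcal E_0$ of probability at least $0.99$ on which the $W_i$ are bounded. Put
$$\bar W_i=\mathbb E[W_i\mathbf 1_{\mathcal E_0}],\qquad f_i=\operatorname{tr}(\bar W_i^\dagger W_i)\,\mathbf 1_{\mathcal E_0}/k .$$
Then $\mathbb Ef_i\le1$, and $W_i\preceq kf_i\bar W_i$ almost surely on $\mathcal E_0$.

Let $\mathcal E=\mathcal E_0\cap\{\max_if_i\le100N\}$, which has probability at least $0.98$. Put $\varphi_i=f_i\mathbf 1_{\mathcal E}$. If $\operatorname{tr}\Omega\le1$, then

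$$g^T\Omega g\,\mathbf 1_{\mathcal E}\le k\sum_i\langle B_i,\bar W_i\rangle\,\varphi_i(g),\qquad \sum_i\langle B_i,\bar W_i\rangle\le1. \tag{11}$$

Let $p=\log(100N)$. Define $\mathcal T\varphi(g)=\mathbb E_{g'}\,\varphi\big(g/p+\sqrt{1-p^{-2}}\,g'\big)$, where $g'$ is an independent standard Gaussian vector. Nelson's inequality [17] states that $\|\mathcal T\varphi\|_{L^{1+p}}\le\|\varphi\|_{L^{1+1/p}}$. For $\varphi=\varphi_i$ the right side is at most $e$. Hence $\mathbb E\max_i\mathcal T\varphi_i\le e^2$.

By Markov's inequality, with probability at least $0.8$ we have both $\max_i\mathcal T\varphi_i(g)\le10e^2$ and $\mathcal T\mathbf 1_{\mathcal E}(g)\ge3/4$. Fix such a $g$, and apply $\mathcal T$ to (11). Since $g^T\Omega g'\ge0$ with probability at least $1/2$, the left side becomes at least $g^T\Omega g/(4p^2)$. Thus $\gamma_I(g)\le40e^2kp^2$.

The second moment of a norm of a Gaussian vector is at most a constant times its squared median [15]. This proves the bound on $w$. The bound on $r$ follows from Proposition 1 and Theorem 2. ∎

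By Theorem 3, Procedure 1 attains this rank without being given the lift. In particular, second-order cones have lifts with blocks of order two. So, under (B), a second-order cone description of $K$ of size polynomial in $n$ implies that every feasible system has an exact solution of rank $O(\log^4n)$. Conversely, a large uniform rank rules out small lifts. This obstruction differs from the neighborliness criterion of Averkov [1].

## 7 Conclusions

For bounded semidefinite systems, any rank bound that holds for all right-hand sides can be achieved up to a factor $O(\log^{11}n)$, however that bound was proved. The existence of low rank solutions forces a small Gaussian width. Small width makes the complementarity penalty decay geometrically as columns are added, and a few reserved columns remove what remains.

The guarantee concerns the worst right-hand side of the given map, so a particular instance may have solutions of much lower rank. The exponent $11$ has not been optimized, and the bound is asymptotic. We have not tested the procedure numerically. It remains open whether $w=O(r+\log n)$, whether rank $O(r)$ can be found in polynomial time, and what can be guaranteed when the feasible regions are unbounded.
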